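\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}

\title{The attainable purities of a continuously monitored network of quantum oscillators with inefficient detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the purities to which a network of $n$ quantum oscillators can be regulated by varying the strengths of inefficient detectors. The Hamiltonian is quadratic and time-invariant, the monitored observables are linear and jointly observe the network, and there is no heat bath. Call two detectors adjacent if one senses the back-action of the other. When this graph is connected and the efficiencies are not all equal, the long-run average purities of positive periodic protocols fill exactly the interval $(\eta_{\min}^{n/2},\eta_{\max}^{n/2})$. For a general graph, the endpoints are products over its components. The closed interval almost surely contains every limit point of the purity, for every initial state, Gaussian or not, and every feedback law that keeps the strengths in a compact subset of $(0,\infty)$. In particular, one ideal detector suffices to bring the average purity of a connected network arbitrarily close to one, even if that detector observes a single oscillator. Time-varying strengths are essential for this: we give a connected chain for which all constant strengths yield a purity that is exponentially small in $n$.
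\end{abstract}

\section{INTRODUCTION}

Continuous measurement purifies a quantum system by supplying information about it, and at the same time disturbs it \cite{WM}. An inefficient detector causes the full disturbance but delivers only part of the information, so the conditional state remains mixed. For an oscillator whose position is monitored with efficiency $\eta$, the purity settles at $\sqrt\eta$ \cite{DJ}. For $n$ separately monitored oscillators these factors multiply, and the purity is exponentially small. It is natural to ask how much of this loss can be avoided when a few of the detectors are better than the rest.

In this letter, we answer this question for observable networks with a quadratic Hamiltonian, linear monitored observables and no heat bath, where the only controls are the measurement strengths. The answer depends on a graph that records which detectors sense each other's back-action. If the strengths may be large and may vary in time, each connected component can be made almost as pure as if all of its detectors were as efficient as its best one. Under a persistence condition on the strengths, neither feedback nor a non-Gaussian initial state does better in the long run.

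Our starting point is the work of Sabbagh, Movilla Miangolarra and Georgiou \cite[Proposition 3]{SMG}. For one oscillator in a Gaussian state, with position and momentum monitored at constant strengths and unequal efficiencies, they proved that the steady-state purities fill $(\sqrt{\eta_{\min}},\sqrt{\eta_{\max}})$. With Jordan, they later showed that the closed interval traps the purity of one Gaussian oscillator under arbitrary rotation of the measured quadratures, and they studied the effect of a bath \cite{SMJG}. Multimode Gaussian steady states at constant strengths, including inefficient detection, are studied in \cite{BQD,MRB}. Trajectories from non-Gaussian states are computed in \cite{WWD}, and their approach to Gaussian form is argued heuristically in \cite{LH}. Theorem \ref{thm:main} below gives the exact interval for every observable network, and Proposition \ref{prop:constant} recovers the interval of \cite{SMG} as a special case. The main new point is that the efficiency of one detector can be transferred to oscillators that it does not observe.

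Several ingredients have precedents. Pulsed and stroboscopic measurements are used to purify mechanical oscillators in \cite{Vanner,Brunelli}. Our graph is a bosonic analogue of the frustration graph of \cite{Ippoliti}, and our pulse sequences move states around in the manner of measurement-only teleportation \cite{BFN}. We also use the contraction property of Riccati maps \cite{Bougerol,LW}, and we adapt to Wigner functions the classical treatment of linear filters with non-Gaussian priors \cite{Makowski,HP,OP}. The versions that we need are proved below.

Section \ref{sec:model} sets up the model and the detector graph. Section \ref{sec:cov} analyzes the covariance dynamics and constructs the pulse sequences. Section \ref{sec:reg} treats arbitrary initial states, characterizes the attainable purities, and compares them with those of constant strengths.

\section{Background and stochastic model}\label{sec:model}

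We describe in turn the network, its states, and the admissible ways of monitoring it. Units are chosen so that $\hbar=2$, and inequalities between symmetric matrices refer to the positive semidefinite order.

\subsection{The oscillator network and its detector graph}

The canonical operators $\hat r=(\hat X_1,\dots,\hat X_n,\hat P_1,\dots,\hat P_n)^\top$ and the Hamiltonian satisfy
\[
[\hat r_a,\hat r_b]=2iJ_{ab},\qquad J=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\qquad \hat H=\tfrac12\hat r^\top H\hat r,
\]
where $H$ is any real symmetric matrix. The free evolution is $\hat r\mapsto e^{At}\hat r$ with $A=JH$. The matrix $U=e^{At}$ is symplectic, that is, $UJU^\top=J$.

Detector $j\in\{1,\dots,m\}$ monitors $c_j^\top\hat r$, where $0\ne c_j\in\mathbb R^{2n}$, with efficiency $\eta_j\in(0,1]$. The smallest and largest efficiencies are $\eta_{\min}$ and $\eta_{\max}$. We work in the interaction picture, which leaves the purity unchanged. There, detector $j$ monitors
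\[
\hat L_j(t)=c_j(t)^\top\hat r,\qquad c_j(t)=e^{A^\top t}c_j .
\]
\emph{Throughout, the network is assumed observable:} the vectors $c_j(t)$, for $1\le j\le m$ and $t\in\mathbb R$, span $\mathbb R^{2n}$.

Detectors $j$ and $j'$, possibly equal, are \emph{adjacent} if $\hat L_j(t)$ and $\hat L_{j'}(s)$ fail to commute for some $t,s$. Since
\[
c_j(t)^\top Jc_{j'}(s)=c_j^\top e^{A(t-s)}Jc_{j'},
\]
this means that the impulse response from the back-action of $j'$ to the readout of $j$ is nonzero. It is decided by checking whether $c_j^\top A^qJc_{j'}\neq0$ for some $0\le q<2n$.

For a connected component $\cC$ of this graph, let $V_\cC$ be the span of the $c_j(t)$ with $j\in\cC$. These spaces are mutually orthogonal for the form $v^\top Jv'$, and together they span $\mathbb R^{2n}$. Hence the form is nondegenerate on each of them, their sum is direct, and $\dim V_\cC=2n_\cC$ with $\sum_\cC n_\cC=n$. Nondegeneracy also shows that every detector has a neighbor. Choosing a symplectic basis in each $V_\cC$ splits the network into independent subnetworks, one for each component. With $\eta_\cC^-$ and $\eta_\cC^+$ the smallest and largest efficiencies in $\cC$, we set
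\begin{equation}\label{eq:ppm}
p_-=\prod_\cC(\eta_\cC^-)^{n_\cC/2},\qquad p_+=\prod_\cC(\eta_\cC^+)^{n_\cC/2}.
\end{equation}

\subsection{Wigner functions, purity, and Gaussian states}

The Wigner function $\cW_\rho$ depends linearly on the trace-class operator $\rho$ and satisfies $|\cW_\rho|\le(2\pi)^{-n}\|\rho\|_1$. The purity of a state is
\[
p=\tr(\rho^2)=(4\pi)^n\int_{\mathbb R^{2n}}\cW_\rho(r)^2\,\dd r .
\]
Let $g_\Sigma$ be the centered normal density with covariance $\Sigma$. A state is Gaussian if $\cW_\rho(r)=g_\Sigma(r-\mu)$, and then $p=(\det\Sigma)^{-1/2}$. Real linear combinations of Gaussian states are dense among the self-adjoint trace-class operators, because a bounded operator with zero expectation in every coherent state is zero.

\subsection{Stochastic master equation and monitoring protocols}

With measurement strengths $k_j\ge0$, the conditional state and the normalized readouts obey \cite{WM,SMG}
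\begin{align}
\dd\rho_t&=-\sum_j\frac{k_j}{8}[\hat L_j,[\hat L_j,\rho_t]]\,\dd t+\sum_j\frac{\sqrt{\eta_jk_j}}{2}\big(\hat L_j\rho_t+\rho_t\hat L_j-2\langle\hat L_j\rangle\rho_t\big)\dd W^j_t,\label{eq:SME}\\
\dd Y^j_t&=\sqrt{\eta_jk_j}\,\langle\hat L_j\rangle\,\dd t+\dd W_t^j,\nonumber
\end{align}
where $W$ is a standard Brownian motion. We write $p_t=\tr(\rho_t^2)$. A \emph{protocol} specifies $k(t)$ as a progressively measurable function of the record $Y$, bounded on bounded time intervals. Let $C_t$ be the matrix with rows $\sqrt{\eta_jk_j(t)}\,c_j(t)^\top$, and put
\[
K_t=\sum_jk_j(t)c_j(t)c_j(t)^\top,\qquad R_t=C_t^\top C_t=\sum_j\eta_jk_j(t)c_j(t)c_j(t)^\top .
\]

As usual, \eqref{eq:SME} is understood through its linear form \cite{WM,BG,WWD}, in which $\langle\hat L_j\rangle$ is dropped and $\dd W$ is replaced by $\dd Y$. We use only the following standard features of this model. The propagators $\cE_t$ of the linear equation are adapted, linear and positivity preserving. The process $\Lambda_t=\tr(\cE_t\rho_0)$ is a continuous martingale under the Wiener measure $\mathbb Q$ on records. The physical law $\mathbb P_{\rho_0}$ of the record has density $\Lambda_t$ up to time $t$, and $\rho_t=\cE_t\rho_0/\Lambda_t$. Finally, Gaussian states stay Gaussian, with
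\begin{align}
\dd\mu_t&=\Sigma_tC_t^\top(\dd Y_t-C_t\mu_t\dd t),\qquad \dd\Lambda_t=\Lambda_t(C_t\mu_t)^\top\dd Y_t,\label{eq:mean}\\
\dot\Sigma_t&=JK_tJ^\top-\Sigma_tR_t\Sigma_t .\label{eq:ric}
\end{align}

Some condition on the strengths is needed, since the purity is frozen when the detectors are off. A path $t\mapsto k(t)$ is \emph{persistent} if there are constants $0<a\le a'$ and infinitely many successive nonoverlapping intervals $[s,s']$, called \emph{windows}, such that
\begin{equation}\label{eq:pers}
aI\le U^\top\Big(\int_s^{s'}K_t\,\dd t\Big)U\le a'I
\end{equation}
for a symplectic $U$ that may depend on the window. Nothing is required between windows. By observability, a path with all strengths in a compact subset of $(0,\infty)$ is persistent: take windows of a fixed length and $U=e^{-As}$. This applies in particular to the class $\cK_T$ of open-loop protocols that are $T$-periodic, piecewise constant and strictly positive.

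\section{Dynamics of the state-covariance}\label{sec:cov}

This section concerns the Riccati equation \eqref{eq:ric} along a fixed path of strengths. We first show that persistent monitoring erases the initial condition. We then construct pulse sequences whose effect, in the limit of strong pulses, depends on the efficiency of only one detector.

\subsection{Order, duality, and contraction}

Let $\Phi_{s,t}$ be the flow of \eqref{eq:ric} on positive semidefinite matrices, and let $\cP$ be the cone of positive definite matrices. The following facts hold for any locally bounded $K_t,R_t\ge0$.

\smallskip\noindent\emph{(F1) Order and concavity.} If $\dot x=Ru$, then
\[
\tfrac{\dd}{\dd t}(x^\top\Sigma x)=x^\top JKJ^\top x+u^\top Ru-(u-\Sigma x)^\top R(u-\Sigma x).
\]
Consequently,
\begin{equation}\label{eq:var}
v^\top\Phi_{s,t}(\Sigma)v=\min_{\dot x=Ru,\ x_t=v}\Big\{x_s^\top\Sigma x_s+\int_s^t\big(x^\top JKJ^\top x+u^\top Ru\big)\Big\},
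\end{equation}
so $\Phi_{s,t}$ is order preserving and concave.

\smallskip\noindent\emph{(F2) Duality.} Differentiation shows that $J\Sigma_t^{-1}J^\top$ solves \eqref{eq:ric} with $K$ and $R$ interchanged. In particular, the flow preserves $\cP$. If $R=\eta K$, the flow commutes with the order-reversing involution
\[
\cD_\eta(\Sigma)=\eta^{-1}J\Sigma^{-1}J^\top .
\]
We call $\Sigma$ \emph{$\eta$-balanced} if $\cD_\eta(\Sigma)=\Sigma$. Such a matrix has determinant $\eta^{-n}$. An example is $\eta^{-1/2}I$.

\smallskip\noindent\emph{(F3) Symplectic changes.} For symplectic $U$, the substitution $\Sigma=U\Sigma'U^\top$ replaces $K,R$ by $U^\top KU,U^\top RU$. It also commutes with $\cD_\eta$.

\smallskip\noindent\emph{(F4) Comparison.} Let $\Sigma,\Sigma'$ be solutions in $\cP$ with the same $K$ and with $R\le R'$. Their difference $\Delta=\Sigma-\Sigma'$ satisfies
\[
\dot\Delta=-\Gamma\Delta-\Delta\Gamma^\top+\Sigma'(R'-R)\Sigma',\qquad\Gamma=\tfrac12(\Sigma+\Sigma')R .
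\]
By variation of constants, $\Delta_0\ge0$ implies $\Delta_t\ge0$. If moreover $R\ne R'$ throughout $[0,t]$ and $t>0$, then $\Delta_t\ne0$, and so $\det\Sigma_t>\det\Sigma_t'$.

\smallskip
We measure distances in $\cP$ by
\[
\delta(\Sigma,\Sigma')=1-\max\{\lambda:\ \lambda\Sigma\le\Sigma',\ \lambda\Sigma'\le\Sigma\}\in[0,1).
\]
Since $-\log(1-\delta)$ is Thompson's metric, $\delta$ is a complete metric that induces the usual topology. It is invariant under congruence, and its closed balls of radius less than one are compact.

\begin{prop}\label{prop:contr}
An order-preserving concave map $\Psi:\cP\to\cP$ does not increase $\delta$. Suppose also that $\kappa N\le\Psi(\Sigma)\le N$ for all $\Sigma$, with fixed $N\in\cP$ and $\kappa>0$. Then:
\begin{itemize}
\item[i)] $\Psi$ contracts $\delta$ by the factor $1-\kappa$ and has a unique fixed point $\Sigma_*$.
\item[ii)] If $\Psi'$ is a strict contraction of $\cP$ with $\delta(\Psi'(\Sigma),\Psi(\Sigma))\le\kappa r$ on the closed ball of radius $r$ about $\Sigma_*$, then the fixed point of $\Psi'$ lies in that ball.
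\end{itemize}
\end{prop}

\begin{proof}
For $0<\lambda<1-\delta(\Sigma,\Sigma')$, write $\Sigma'=\lambda\Sigma+(1-\lambda)\Sigma''$ with $\Sigma''\in\cP$. Concavity gives
\[
\Psi(\Sigma')\ge\lambda\Psi(\Sigma)+(1-\lambda)\Psi(\Sigma'')\ge\big(\lambda+(1-\lambda)\kappa\big)\Psi(\Sigma),
\]
where $\kappa=0$ may be used without the extra hypothesis. Exchanging $\Sigma$ and $\Sigma'$ proves both bounds on $\delta$, and Banach's theorem gives $\Sigma_*$. In ii), the triangle inequality shows that $\Psi'$ maps the ball into itself.
\end{proof}

\subsection{Transient response and periodic solution}\label{sec:per}

\begin{prop}\label{prop:forget}
Let the strengths be persistent, and let $t_1$ be the end of the first window. For each $t\ge t_1$, the image of $\Phi_{0,t}$ lies in a compact subset of $\cP$. Any two solutions of \eqref{eq:ric} with positive semidefinite initial values satisfy $\delta(\Sigma_t,\Sigma_t')\to0$, and
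\begin{equation}\label{eq:window}
p_-\le\liminf_{t\to\infty}(\det\Sigma_t)^{-1/2}\le\limsup_{t\to\infty}(\det\Sigma_t)^{-1/2}\le p_+ .
\end{equation}
\end{prop}

\begin{proof}
Consider a window $[s,s']$. By (F3) we may take $U=I$ in \eqref{eq:pers}, so both $\int K$ and $\int R$ lie between $\eta_{\min}aI$ and $a'I$. Use the constant control $u=(\int R)^{-1}v$ in \eqref{eq:var}. Then $x_s=0$, $|x|\le a'|u|$ and $|u|\le|v|/(\eta_{\min}a)$. Since $\int\tr K\le2na'$, we obtain
\[
\Phi_{s,s'}(\Sigma)\le\gamma I,\qquad\gamma=\frac{2n(a')^3+a'}{(\eta_{\min}a)^2}.
\]
The same estimate holds with $K$ and $R$ interchanged. By (F2), $\Phi_{s,s'}(\Sigma)\ge\gamma^{-1}I$ for $\Sigma\in\cP$, and by continuity for $\Sigma\ge0$. This proves the first assertion. By Proposition \ref{prop:contr}, each window contracts $\delta$ by $1-\gamma^{-2}$, and $\delta$ never increases. Hence $\delta(\Sigma_t,\Sigma'_t)\to0$, and so $\det\Sigma_t/\det\Sigma'_t\to1$.

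Now use coordinates in which the components decouple. Let $\Sigma_t^\pm$ solve the equation in which every efficiency in $\cC$ is replaced by $\eta_\cC^\pm$, starting from $\bigoplus_\cC(\eta_\cC^\pm)^{-1/2}I$. By (F2) each diagonal block stays balanced, so $\det\Sigma_t^\pm=p_\pm^{-2}$. By (F4), the true flow satisfies $\Phi_{0,t}(\Sigma_0^+)\ge\Sigma_t^+$ and $\Phi_{0,t}(\Sigma_0^-)\le\Sigma_t^-$. Thus each of the two outer bounds in \eqref{eq:window} holds for one solution, and therefore for all.
\end{proof}

For $k\in\cK_T$, the laboratory-frame covariance $e^{At}\Sigma_te^{A^\top t}$ obeys a Riccati equation with $T$-periodic coefficients. Its period map is
\[
\Psi_k(\Sigma)=e^{AT}\Phi_{0,T}(\Sigma)e^{A^\top T}.
\]
Since $[0,T]$ is a window, $\Psi_k$ is a strict contraction. Denote its fixed point by $\Sigma^k$. The \emph{steady-state purity profile}, which is $T$-periodic, and its average are
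\begin{equation}\label{eq:profile}
p^k(t)=\big(\det\Phi_{0,t}(\Sigma^k)\big)^{-1/2},\qquad p_\infty(k)=\frac1T\int_0^Tp^k(t)\,\dd t .
\end{equation}
By Proposition \ref{prop:contr} ii) and continuous dependence of the flow on its coefficients, $p_\infty$ is continuous along line segments in the convex set $\cK_T$.

For constant strengths the laboratory-frame flow commutes with $\Psi_k$. By uniqueness, $\Sigma^k$ is then the stationary solution, and $p_\infty$ is the steady-state purity considered in \cite{SMG}. These statements, including continuity, extend to constant strengths some of which vanish, as long as the active detectors observe the network.

\subsection{Response to pulses}

For $v\ne0$, let $Q_v=Jvv^\top J^\top$ and define
\begin{equation}\label{eq:pulse}
\Pi_v^{\alpha,\beta}(\Sigma)=\Sigma-\frac{\alpha\,\Sigma vv^\top\Sigma}{1+\alpha\,v^\top\Sigma v}+\beta Q_v=(\Sigma^{-1}+\alpha vv^\top)^{-1}+\beta Q_v .
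\end{equation}
Because $Q_vv=0$, we have $\Pi_v^{\alpha,\beta}\circ\Pi_v^{\alpha',\beta'}=\Pi_v^{\alpha+\alpha',\beta+\beta'}$. For the same reason, $s\mapsto\Pi_v^{\eta s,s}(\Sigma)$ solves \eqref{eq:ric} with $K=vv^\top$ and $R=\eta K$. An instantaneous \emph{pulse} of detector $j$ at time $t$, with \emph{area} (integrated strength) $b$, therefore acts as $\Pi_{c_j(t)}^{\eta_jb,b}$. Two applications of the matrix determinant lemma give
\begin{equation}\label{eq:det}
\det\Pi_v^{\alpha,\beta}(\Sigma)=\det\Sigma\cdot\frac{1+\beta\,v^\top J\Sigma^{-1}J^\top v}{1+\alpha\,v^\top\Sigma v}.
\end{equation}

A strong pulse measures its quadrature almost exactly, whatever its efficiency. The inefficiency shows in the excess of the accompanying kick, and the next pulse can read that kick out if it does not commute with the first. Accordingly, a \emph{relay} is a sequence of $d\ge2$ pulses along vectors $v_1,\dots,v_d$, with $v_{l+1}^\top Jv_l\ne0$ for all $l<d$ and with areas $b,\dots,b,1$. We put
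\[
w_l=\frac{Jv_l}{v_{l+1}^\top Jv_l},\qquad P_l=I-w_lv_{l+1}^\top,\qquad F=P_{d-1}\cdots P_1 .
\]

\begin{prop}\label{prop:relay}
Let the last pulse of a relay have efficiency $\eta_*$, and let the others have any fixed positive efficiencies. As $b\to\infty$, the relay maps $\Sigma$ to $B(\Sigma)+O(1/b)$, uniformly on compact subsets of $\cP$, where
\begin{equation}\label{eq:B}
B(\Sigma)=F\Big(\Sigma-\frac{\Sigma v_1v_1^\top\Sigma}{v_1^\top\Sigma v_1}\Big)F^\top+\frac{w_{d-1}w_{d-1}^\top}{\eta_*}+Q_{v_d}.
\end{equation}
The map $B$ sends $\cP$ into $\cP$, is order preserving and concave, and commutes with $\cD_{\eta_*}$.
\end{prop}

\begin{proof}
Suppose that pulse $l+1$ acts on $\Sigma'=\Xi+bQ_{v_l}$, where $\Xi\ge0$ is bounded independently of $b$. Abbreviate $v=v_{l+1}$ and $w=w_l$. Then $v^\top w=1$ and $bQ_{v_l}=b'ww^\top$ with $b'=b(v^\top Jv_l)^2$. Formula \eqref{eq:pulse} can be written as
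\[
\Pi_v^{\alpha,\beta}(\Sigma')=(I-fv^\top)\Sigma'(I-fv^\top)^\top+\frac{ff^\top}{\alpha}+\beta Q_v,\qquad
f=\frac{\Xi v+b'w}{\alpha^{-1}+v^\top\Xi v+b'} .
\]
For $\alpha$ bounded away from zero, $f=w+O(1/b)$. The large part of $\Sigma'$ therefore contributes only $b'(w-f)(w-f)^\top=O(1/b)$, and
\begin{equation}\label{eq:step}
\Pi_v^{\alpha,\beta}(\Xi+bQ_{v_l})=P_l\Xi P_l^\top+\frac{ww^\top}{\alpha}+\beta Q_v+O(1/b),
\end{equation}
uniformly in such $\alpha$ and in $\beta$.

The first pulse produces $\Xi_1+bQ_{v_1}$, where $\Xi_1$ equals the matrix in parentheses in \eqref{eq:B} up to $O(1/b)$. By \eqref{eq:step}, each later pulse $l<d$ produces $\Xi_l+bQ_{v_l}$ with $0\le\Xi_l=P_{l-1}\Xi_{l-1}P_{l-1}^\top+O(1/b)$, since its $\alpha$ is proportional to $b$. A last use of \eqref{eq:step}, with $(\alpha,\beta)=(\eta_*,1)$, gives \eqref{eq:B}.

To see that $B(\Sigma)>0$, let $E_l=\{x:v_l^\top x=v_{l+1}^\top x=0\}$, a space of dimension $2n-2$. We have $v_l^\top P_l=v_l^\top$, $v_{l+1}^\top P_l=0$ and $\ker P_l=\mathbb RJv_l$. The matrix in parentheses in \eqref{eq:B} has range $\{x:v_1^\top x=0\}$, which $P_1$ maps onto $E_1$. For $l\ge2$, $P_l$ maps $E_{l-1}$ bijectively onto $E_l$, because $Jv_l\notin E_{l-1}$. So the first term of \eqref{eq:B} has range $E_{d-1}$. The other two supply the complementary directions $Jv_{d-1}$ and $Jv_d$.

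Finally, \eqref{eq:B} does not involve the first $d-1$ efficiencies. Hence $B$ is also the limit of the relay in which \emph{every} efficiency equals $\eta_*$. That relay is order preserving and concave by (F1), and commutes with $\cD_{\eta_*}$ by (F2). These properties pass to the limit.
\end{proof}

One relay renews a single mode. We next show that at most $2n$ relays, all ending at the same detector, act on the whole network as a strict contraction.

\begin{prop}\label{prop:burst}
Assume that the detector graph is connected. Fix a detector $j_*$, with efficiency $\eta_*$, and a nonempty open interval $\mathcal I\subset(0,T)$. There is a sequence of $q\le2n$ relays, each made of at most $m+1$ pulses of the given detectors and ending with $j_*$, with pulse times increasing in $\mathcal I$, such that
\[
\Psi_*(\Sigma)=e^{AT}(B_q\circ\dots\circ B_1)(\Sigma)\,e^{A^\top T}
\]
satisfies all hypotheses of Proposition \ref{prop:contr}. Its fixed point $\Sigma_*$ is $\eta_*$-balanced.
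\end{prop}

\begin{proof}
We choose the relays one at a time, keeping a bound
\begin{equation}\label{eq:rank}
(B_i\circ\dots\circ B_1)(\Sigma)\le M_i\Sigma M_i^\top+N_i\quad\text{for all }\Sigma\in\cP,
\end{equation}
with $M_0=I$ and $N_0=0$. Suppose that $M_i\ne0$, and take $z\ne0$ in its range. By observability there is a detector $j_1$ with $c_{j_1}(t)^\top z\not\equiv0$. Since the graph is connected and every detector has a neighbor, there is a walk $j_1,\dots,j_d=j_*$ with $2\le d\le m+1$. The function
\[
(t_1,\dots,t_d)\mapsto c_{j_1}(t_1)^\top z\prod_{l=1}^{d-1}c_{j_{l+1}}(t_{l+1})^\top Jc_{j_l}(t_l)
\]
is a product of real analytic functions on $\mathbb R^d$, none identically zero. It therefore cannot vanish on a nonempty open set. Choose $t_1<\dots<t_d$ in $\mathcal I$, later than all times already used, at which it is nonzero. The vectors $v_l=c_{j_l}(t_l)$ form a relay, with limit $B_{i+1}$. Rescale $z$ so that $v_1^\top z=1$.

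With $f=\Sigma v_1/(v_1^\top\Sigma v_1)$, we have the identity
\[
\Sigma-\frac{\Sigma v_1v_1^\top\Sigma}{v_1^\top\Sigma v_1}=(I-zv_1^\top)\Sigma(I-zv_1^\top)^\top-(v_1^\top\Sigma v_1)(z-f)(z-f)^\top .
\]
Dropping the last term and using \eqref{eq:B}, we obtain \eqref{eq:rank} for $i+1$ with
\[
M_{i+1}=F(I-zv_1^\top)M_i
\]
and a constant matrix $N_{i+1}$. The factor $I-zv_1^\top$ annihilates $z$, so the rank of $M_{i+1}$ is less than that of $M_i$. Thus $M_q=0$ for some $q\le2n$, and $\Psi_*(\Sigma)\le N$ for a fixed $N\in\cP$.

By Proposition \ref{prop:relay} and (F3), $\Psi_*$ is order preserving and concave, and it commutes with $\cD=\cD_{\eta_*}$. Hence $\Psi_*(\Sigma)=\cD(\Psi_*(\cD\Sigma))\ge\cD N\ge\kappa N$ for some $\kappa>0$. Since $\cD\Sigma_*$ is also a fixed point, uniqueness gives $\cD\Sigma_*=\Sigma_*$.
\end{proof}

\section{Steady-state regulation}\label{sec:reg}

We first show that the Riccati equation governs the long-run purity of every initial state. We then turn the relays into protocols of finite strength and identify the attainable purities. We end with the case of constant strengths.

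\subsection{The purity from an arbitrary initial state}

The next statement requires no moment assumption on the initial state, and its Wigner function may take negative values. Let $S_t=\Phi_{0,t}(0)$, computed along the strengths that the protocol actually applies.

\begin{prop}\label{prop:nongauss}
For every initial state $\rho_0$ and every protocol, the following holds $\mathbb P_{\rho_0}$-almost surely: if the realized strengths are persistent, then $p_t\sqrt{\det S_t}\to1$.
\end{prop}

\begin{proof}
\emph{Step 1: a formula for the purity.} Define
\begin{gather*}
\dot Z=-SRZ,\qquad\dot G=Z^\top RZ,\qquad\dd\ell=\ell\,(C\bar\mu)^\top\dd Y,\\
\dd\bar\mu=SC^\top(\dd Y-C\bar\mu\,\dd t),\qquad\dd h=Z^\top C^\top(\dd Y-C\bar\mu\,\dd t),
\end{gather*}
with $Z_0=I$, $\ell_0=1$ and zero initial values otherwise. Given $\mu_0$ and $\Sigma_0>0$, put $\Theta_t=(\Sigma_0^{-1}+G_t)^{-1}$ and $\zeta_t=\Theta_t(\Sigma_0^{-1}\mu_0+h_t)$. Differentiation shows that the solutions of \eqref{eq:mean}--\eqref{eq:ric} satisfy
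\begin{equation}\label{eq:split}
\Sigma_t=S_t+Z_t\Theta_tZ_t^\top,\qquad\mu_t=\bar\mu_t+Z_t\zeta_t,\qquad
\dd\zeta_t=\Theta_tZ_t^\top C_t^\top(\dd Y_t-C_t\mu_t\dd t).
\end{equation}
Let
\[
\varphi_t(z)=\cW_{\rho_0}(z)\,e^{h_t^\top z-\frac12z^\top G_tz},\qquad D_t=\int\varphi_t(z)\,\dd z .
\]
We claim that, almost surely, at all times at which $S_t>0$ and $G_t>0$,
\begin{equation}\label{eq:wigner}
\Lambda_t=\ell_tD_t,\qquad\cW_{\cE_t\rho_0}(r)=\ell_t\int\varphi_t(z)\,g_{S_t}(r-\bar\mu_t-Z_tz)\,\dd z .
\end{equation}

Suppose first that $\rho_0$ is Gaussian. Then $\varphi_t/D_t$ is the normal density with mean $\zeta_t$ and covariance $\Theta_t$. Also, $\ell_te^{h_t^\top z-\frac12z^\top G_tz}$ is the stochastic exponential of $\int(C(\bar\mu+Zz))^\top\dd Y$. Integrating against $\cW_{\rho_0}$ shows that $\ell_tD_t$ solves the equation for $\Lambda_t$ in \eqref{eq:mean}. The second identity in \eqref{eq:wigner} now follows from \eqref{eq:split}.

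Both identities are linear in $\rho_0$. Their right sides are continuous in the trace norm of $\rho_0$, by the uniform bound on Wigner functions. As for the left sides, positivity gives $\|\cE_t\sigma\|_1\le\tr(\cE_t|\sigma|)$ for self-adjoint $\sigma$, so Doob's inequality yields
\[
\mathbb Q\big(\sup_t\|\cE_t\sigma\|_1>\lambda\big)\le\|\sigma\|_1/\lambda .
\]
Approximating $\rho_0$ by linear combinations of Gaussian states and passing to a subsequence proves \eqref{eq:wigner} $\mathbb Q$-almost surely. It then holds $\mathbb P_{\rho_0}$-almost surely, by absolute continuity on each bounded time interval. Squaring and integrating over $r$ gives
\begin{equation}\label{eq:purity}
p_t\sqrt{\det S_t}=\frac1{D_t^2}\iint\varphi_t(z)\varphi_t(z')\,e^{-\frac14(z-z')^\top\Omega_t(z-z')}\,\dd z\,\dd z',\qquad\Omega_t=Z_t^\top S_t^{-1}Z_t .
\end{equation}

\emph{Step 2: the matrices $G_t$ and $\Omega_t$.} Fix a persistent path, with $t_1$ as in Proposition \ref{prop:forget}. Then $S_t>0$ for $t\ge t_1$. Moreover $\Phi_{0,t_1}(\lambda I)$ stays bounded as $\lambda\to\infty$. Since $Z_{t_1}$ is invertible, \eqref{eq:split} forces $G_{t_1}>0$. For $t\ge t_1$, a direct computation gives
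\[
\tfrac{\dd}{\dd t}(G+\Omega)=-Z^\top S^{-1}JKJ^\top S^{-1}Z\le0 .
\]
So the nondecreasing matrix $G_t$ is bounded, and it converges. Next, $\delta(\Phi_{0,t}(I),S_t)\to0$ and \eqref{eq:split} give $S_t^{-1/2}Z_t(I+G_t)^{-1}Z_t^\top S_t^{-1/2}\to0$. As $G_t$ is bounded, $\Omega_t\to0$.

\emph{Step 3: the vector $h_t$.} Let $\mathcal N$ be the event that $G_t$ is bounded but $h_t$ does not converge. For a Gaussian initial state, \eqref{eq:split} shows that $\zeta_t$ is a continuous local martingale under the physical law, with quadratic variation $\Sigma_0-\Theta_t\le\Sigma_0$. Hence $\zeta_t$ converges, and $\mathcal N$ has probability zero. The map $\rho_0\mapsto\mathbb P_{\rho_0}(\mathcal N)$ is affine with values in $[0,1]$, so it extends to a bounded linear functional on self-adjoint trace-class operators. It vanishes on Gaussian states, and therefore on all states.

\emph{Step 4: passage to the limit.} Since $\ell_t$ is a nonnegative $\mathbb Q$-supermartingale, $\ell_t/\Lambda_t$ is a nonnegative $\mathbb P_{\rho_0}$-supermartingale. It is thus almost surely bounded. On a persistent path it equals $1/D_t$ for $t\ge t_1$, so $D_t$ is bounded away from zero. By Steps 2 and 3, $\varphi_t$ converges pointwise, and for $t\ge t_1$ it is dominated by the integrable function $e^{c|z|-\frac12z^\top G_{t_1}z}$, where $c=\sup_t|h_t|$. By dominated convergence, $D_t\to D_\infty>0$ and the double integral in \eqref{eq:purity} tends to $D_\infty^2$.
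\end{proof}

\subsection{The dependence of the attainable purity on the detectors}

We can now state the main result. Recall $p_\pm$ from \eqref{eq:ppm}, and $p^k$ and $p_\infty$ from \eqref{eq:profile}.

\begin{thm}\label{thm:main}
For an observable network with efficiencies in $(0,1]$, any initial state, and any $T>0$, the following hold.
\begin{itemize}
\item[i)] Under any protocol, almost surely on the event that the realized strengths are persistent,
\[
p_-\le\liminf_{t\to\infty}p_t\le\limsup_{t\to\infty}p_t\le p_+ .
\]
In particular, if the efficiencies agree within each component, then $p_t\to p_-=p_+$ on this event.
\item[ii)] For $k\in\cK_T$, we have $p_t-p^k(t)\to0$ almost surely, so $p_\infty(k)$ is the long-run average purity. If $p_-<p_+$, then
\[
\{p_\infty(k):k\in\cK_T\}=(p_-,p_+).
\]
\item[iii)] For every $\tau\in(0,T)$ and all large $b$, there is $k\in\cK_T$, consisting of a constant background and at most $2n(m+1)$ rectangular pulses of area at most $b$ per period, such that
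\begin{align*}
p^k(t)&\ge p_+-c/b&&\text{for }t\in[\tau,T],\\
p^k(t)&\ge p_+\sqrt{\eta_{\min}/\eta_{\max}}-c/b&&\text{for all }t.
\end{align*}
The constant $c$ depends on the network, $T$ and $\tau$, but not on $b$.
\end{itemize}
\end{thm}

\begin{proof}
Part i) and the first assertion of ii) follow from Propositions \ref{prop:forget} and \ref{prop:nongauss}.

\emph{The endpoints are excluded.} Let $p_-<p_+$ and $k\in\cK_T$. Replace every efficiency in $\cC$ by $\eta_\cC^+$. Iterating the modified period map from the matrix $\Sigma_0^+$ of Proposition \ref{prop:forget} shows that its fixed point has balanced diagonal blocks. The modified periodic solution therefore has determinant $p_+^{-2}$ at all times. By (F4) applied to the iterates, this fixed point is at most $\Sigma^k$. All strengths are positive and some efficiency was increased, so the two matrices $R_t$ differ at all times. The strict part of (F4) gives $p^k(t)<p_+$ for $t>0$. The same argument with $\eta_\cC^-$ gives $p^k(t)>p_-$. Thus $p_\infty(k)\in(p_-,p_+)$.

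\emph{Protocols for a connected graph.} Fix $j_*$ and $\mathcal I$, and take the relays of Proposition \ref{prop:burst}. Let $\mathcal B$ be the closed $\delta$-ball of radius $1/2$ about $\Sigma_*$. The maps $B_i$ are smooth on $\cP$. By Proposition \ref{prop:relay}, the period map of the instantaneous pulses is therefore $\Psi_*+O(1/b)$, uniformly on $\mathcal B$.

Give every detector the background strength $\epsilon>0$. Replace each pulse of area $\beta$ at time $t_l$ by an added strength $\beta/\epsilon$ on $[t_l,t_l+\epsilon)$. For small $\epsilon$ these intervals are disjoint and lie in $\mathcal I$, and periodic repetition defines $k\in\cK_T$. Keep $b$ fixed and let $\epsilon\to0$. Between pulses the flow tends to the identity. Rescaling time shows that the flow over $[t_l,t_l+s\epsilon]$ tends to the instantaneous pulse of area $s\beta$, uniformly for $s\in[0,1]$ and on compact subsets of $\cP$. We may thus choose $\epsilon=\epsilon(b)$ so that, for all initial values in $\mathcal B$ and throughout the period, the covariance and its determinant are within $1/b$ of the corresponding values for instantaneous pulses. Then $\Psi_k=\Psi_*+O(1/b)$ on $\mathcal B$. Proposition \ref{prop:contr} ii), with $r$ a suitable multiple of $1/b$, gives
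\[
\Sigma^k=\Sigma_*+O(1/b).
\]

It remains to follow the determinant through the instantaneous pulses, starting from $\Sigma^k$. The matrices $\Sigma_*$ and $(B_i\circ\dots\circ B_1)(\Sigma_*)$ are $\eta_*$-balanced. So the determinant is $\eta_*^{-n}+O(1/b)$ before and after each relay, and
\begin{equation}\label{eq:outside}
p^k(t)=\eta_*^{n/2}+O(1/b)\qquad\text{for }t\in[0,T]\setminus\mathcal I .
\end{equation}
Consider now a pulse of area $b$ along $v$, with efficiency $\eta$, and factor it as
\[
\Pi_v^{\eta b,b}=\Pi_v^{\eta b-\eta_*,\,b-1}\circ\Pi_v^{\eta_*,1}.
\]
After the factor $\Pi_v^{\eta_*,1}$, the covariance is within $O(1/b)$ of an $\eta_*$-balanced matrix $\bar\Sigma$ that does not depend on $b$. This follows from (F2) for the first pulse of a relay. For the others, it follows from Proposition \ref{prop:relay} applied to the relay truncated at this factor. Since $J\bar\Sigma^{-1}J^\top=\eta_*\bar\Sigma$, formula \eqref{eq:det} shows that the determinant after the full pulse is
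\[
\eta_*^{-n}\,\frac{\eta_*}{\eta}+O(1/b).
\]
By \eqref{eq:det} again, the determinant is monotone in the accumulated area during each pulse. Therefore
\begin{equation}\label{eq:inside}
p^k(t)\ge\eta_*^{n/2}\sqrt{\eta_{\min}/\eta_*}-O(1/b)\qquad\text{for all }t .
\end{equation}

\emph{Protocols for a general graph.} Apply this construction to each component, using disjoint intervals $\mathcal I_\cC\subset(0,\tau)$. The fixed point $\Sigma^k$ is block diagonal, as a limit of block-diagonal iterates, so the purities of the components multiply. At any time, at most one component is inside its interval. Taking for $j_*$ a most efficient detector of each component, \eqref{eq:outside} and \eqref{eq:inside} give iii).

This choice also gives $|p_\infty(k)-p_+|\le\tau/T+O(1/b)$. Taking least efficient detectors instead gives $|p_\infty(k)-p_-|\le\tau/T+O(1/b)$. Choosing first $\tau$ small and then $b$ large, we approach both endpoints. Since $p_\infty$ is continuous along segments in $\cK_T$, every value between them is attained. This completes ii).
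\end{proof}

For a connected graph, the second bound in iii) is $\eta_{\max}^{(n-1)/2}\eta_{\min}^{1/2}-c/b$. Thus, even while the pulses are being applied, the poor detectors cost only the purity factor of a single mode.

\subsection{Constant strengths and a chain of oscillators}

For one oscillator monitored in position and momentum, constant strengths already fill the interval \cite{SMG}. The next statement gives the reason, and shows that this fails in general.

\begin{prop}\label{prop:constant}
The following hold for constant positive strengths.
\begin{itemize}
\item[i)] Suppose that $p_-<p_+$ and that each component $\cC$ has a most efficient and a least efficient detector, each of whose vectors $c_j(t)$ alone span $V_\cC$. Then the values of $p_\infty$ fill $(p_-,p_+)$.
\item[ii)] Let $H=\omega I$ with $\omega>0$, and let $n$ detectors monitor
\[
\hat X_1,\quad\hat X_2-\hat X_1,\quad\dots,\quad\hat X_n-\hat X_{n-1}.
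\]
This network is observable and its graph is connected, so $p_\pm$ equal $\eta_{\max}^{n/2}$ and $\eta_{\min}^{n/2}$. Nevertheless, $p_\infty=\sqrt{\eta_1\cdots\eta_n}$ for all constant positive strengths.
\end{itemize}
\end{prop}

\begin{proof}
For i), let $k^\pm$ be constant strengths that activate only the indicated most, respectively least, efficient detector of each component. The active detectors observe the network, and (F2) gives $p_\infty(k^\pm)=p_\pm$. Join $k^-$ and $k^+$ by line segments to a vector of positive strengths. By continuity along these segments (Section \ref{sec:per}), every value in $(p_-,p_+)$ is attained at positive strengths. Theorem \ref{thm:main} ii) excludes all other values.

For ii), write $c_j=(a_j,0)$, where $a_1,\dots,a_n$ is a basis of $\mathbb R^n$. Since $A=\omega J$, the network is observable and $c_j^\top e^{At}Jc_{j'}=-\sin(\omega t)\,a_j^\top a_{j'}$. Consecutive detectors are thus adjacent.

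Let $K_x=\sum_jk_ja_ja_j^\top$ and $R_x=\sum_j\eta_jk_ja_ja_j^\top$. The stationary laboratory-frame covariance is the unique positive definite solution of
\[
A\Sigma+\Sigma A^\top+\diag(0,K_x)-\Sigma\diag(R_x,0)\Sigma=0 .
\]
Choose an orthogonal $O$ with $O^\top R_x^{1/2}K_xR_x^{1/2}O=\diag(\lambda_1,\dots,\lambda_n)$, and let $E=\diag(O^\top R_x^{1/2},O^\top R_x^{1/2})$. As $E$ commutes with $A$, the equation for $E\Sigma E^\top$ splits into $n$ one-mode equations. In terms of the variances $v^x,v^p$ and the covariance $\chi$ of mode $i$, they read
\[
(v^x)^2=2\omega\chi,\qquad\omega(v^p-v^x)=v^x\chi,\qquad\chi^2+2\omega\chi=\lambda_i .
\]
Hence $v^xv^p-\chi^2=\lambda_i$. It follows that
\[
\det\Sigma=\frac{\lambda_1\cdots\lambda_n}{(\det E)^2}=\frac{\det K_x}{\det R_x}=\frac1{\eta_1\cdots\eta_n}.\qedhere
\]
\end{proof}

Position and momentum each observe a harmonic oscillator, so part i) contains the interval of \cite{SMG}.

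In the chain of part ii), let the first detector be ideal and let all others have efficiency $\eta<1$. The oscillators are not coupled, and the ideal detector observes only the first of them. Constant strengths give the purity $\eta^{(n-1)/2}$. By Theorem \ref{thm:main} iii), for every $\varepsilon>0$ there is a periodic protocol whose steady-state purity exceeds $\sqrt\eta-\varepsilon$ at all times, and exceeds $1-\varepsilon$ for all but a fraction $\varepsilon$ of the time. For $n=21$ and $\eta=1/4$, the three levels are $2^{-20}$, $1/2$ and $1$.

If the same detectors monitor $\hat X_1,\dots,\hat X_n$ instead, constant strengths still give $\eta^{(n-1)/2}$. But each detector is now its own component, and by Theorem \ref{thm:main} i) no persistent protocol changes this limit.

\section{CONCLUSIONS}

For an observable linear network without a heat bath, the range of long-run purities under persistent monitoring is determined by the components of the detector graph, their numbers of modes, and their extreme efficiencies. Open-loop periodic pulses approach both ends of this range, and feedback and non-Gaussian initial states do not extend it.

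The construction uses unbounded peak strengths as the endpoints are approached, and we have not estimated how its constants grow with $n$. It remains to find the best purity under a bound on the peak strength, to include a thermal bath as in \cite{SMJG}, and to characterize the purities that constant strengths attain in a general network.

\begin{thebibliography}{99}

\bibitem{WM} H.~M. Wiseman and G.~J. Milburn, \emph{Quantum Measurement and Control}. Cambridge University Press, 2009.

\bibitem{DJ} A.~C. Doherty and K.~Jacobs, ``Feedback control of quantum systems using continuous state estimation,'' \emph{Phys. Rev. A}, vol.~60, p.~2700, 1999.

\bibitem{SMG} R.~Sabbagh, O.~Movilla Miangolarra, and T.~T. Georgiou, ``Regulation of a continuously monitored quantum harmonic oscillator with inefficient detectors,'' arXiv:2503.15694, 2025.

\bibitem{SMJG} R.~Sabbagh, O.~Movilla Miangolarra, A.~N. Jordan, and T.~T. Georgiou, ``Measurement-angle control of a continuously monitored quantum oscillator: purification limits and optimal protocols,'' arXiv:2611.00410, 2026.

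\bibitem{BQD} L.~Bao, B.~Qi, and D.~Dong, ``Stabilizing preparation of quantum Gaussian states via continuous measurement,'' arXiv:2109.12748, 2021.

\bibitem{MRB} Y.~Minoguchi, P.~Rabl, and M.~Buchhold, ``Continuous Gaussian measurements of the free boson CFT: A model for exactly solvable and detectable measurement-induced dynamics,'' \emph{SciPost Phys.}, vol.~12, p.~009, 2022.

\bibitem{WWD} P.~Warszawski, H.~M. Wiseman, and A.~C. Doherty, ``Solving quantum trajectories for systems with linear Heisenberg-picture dynamics and Gaussian measurement noise,'' arXiv:2004.02387, 2020.

\bibitem{LH} J.~Lammers and K.~Hammerer, ``Quantum retrodiction in Gaussian systems and applications in optomechanics,'' arXiv:2309.03507, 2023.

\bibitem{Vanner} M.~R. Vanner \emph{et al.}, ``Pulsed quantum optomechanics,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~108, p.~16182, 2011.

\bibitem{Brunelli} M.~Brunelli, D.~Malz, A.~Schliesser, and A.~Nunnenkamp, ``Stroboscopic quantum optomechanics,'' arXiv:2003.04361, 2020.

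\bibitem{Ippoliti} M.~Ippoliti, M.~J. Gullans, S.~Gopalakrishnan, D.~A. Huse, and V.~Khemani, ``Entanglement phase transitions in measurement-only dynamics,'' \emph{Phys. Rev. X}, vol.~11, p.~011030, 2021.

\bibitem{BFN} P.~Bonderson, M.~Freedman, and C.~Nayak, ``Measurement-only topological quantum computation,'' \emph{Phys. Rev. Lett.}, vol.~101, p.~010501, 2008.

\bibitem{Bougerol} P.~Bougerol, ``Kalman filtering with random coefficients and contractions,'' \emph{SIAM J. Control Optim.}, vol.~31, pp.~942--959, 1993.

\bibitem{LW} C.~Liverani and M.~P. Wojtkowski, ``Generalization of the Hilbert metric to the space of positive definite matrices,'' \emph{Pacific J. Math.}, vol.~166, pp.~339--355, 1994.

\bibitem{Makowski} A.~M. Makowski, ``Filtering formulae for partially observed linear systems with non-Gaussian initial conditions,'' \emph{Stochastics}, vol.~16, pp.~1--24, 1986.

\bibitem{HP} U.~G. Haussmann and E.~Pardoux, ``A conditionally almost linear filtering problem with non-Gaussian initial condition,'' \emph{Stochastics}, vol.~23, pp.~241--275, 1988.

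\bibitem{OP} D.~Ocone and E.~Pardoux, ``Asymptotic stability of the optimal filter with respect to its initial condition,'' \emph{SIAM J. Control Optim.}, vol.~34, pp.~226--243, 1996.

\bibitem{BG} A.~Barchielli and M.~Gregoratti, \emph{Quantum Trajectories and Measurements in Continuous Time: The Diffusive Case}. Springer, 2009.

\end{thebibliography}
\end{document}
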